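# Fixed-Level Forward-Shrinking Ambiguity Sets Freeze: A Dimension Trichotomy and Exact Limit Laws for Gaussian Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Bayesian risk-averse MPC scheme of Li, Lin, Zhou and Zhang replaces its ambiguity set by a new credible set only when the new set lies inside the old one. We ask how often this happens and where the process ends. Suppose the credible sets shrink to the true parameter and have a fixed level below one. Then, for prior-almost every parameter, the rule almost surely stops after finitely many updates, at a set whose interior misses that parameter. We quantify this under arbitrary feedback for conjugate Gaussian models with $d$ parameters, whose information per step is isotropic and bounded above and below. As the prior precision $n$ grows, the total number of updates has order $n^{1/3}$ for $d=1$, order $\log n$ for $d=2$, and a geometric limit law for $d\ge3$. For $d=1$ and $d=3$ we find all limiting moments of the terminal radius in closed form. Finally, we give a system on which the containment test alone turns a finite expected control cost into an almost surely infinite one.

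## I. Introduction

Model Predictive Control (MPC) with online learning usually plans against a set of candidate parameters. Stability proofs become much simpler when these sets are nested, because the worst-case value function then cannot increase as data arrive. Adaptive MPC commonly obtains nested sets by intersection, using either bounded noise [2] or high-probability identification bounds [3].

Li, Lin, Zhou and Zhang [1] propose a different mechanism. At each step they compute a Bayesian credible set of a fixed level. They adopt it if it is contained in the current ambiguity set, and otherwise keep the current set. Their stability theorems use the convergence of these *forward-shrinking* sets to the true parameter. They obtain it from posterior consistency, under the standing assumption that every credible set has the true parameter in its interior.

That assumption is delicate. By the law of the iterated logarithm, fixed-level intervals for a Gaussian mean miss it infinitely often. Confidence sequences avoid this by widening the intervals [4], [5], and the widening is unavoidable for time-uniform coverage with prescribed widths [6]. These results do not describe the rule of [1]. The rule discards credible sets in a data-dependent way, and the width it retains is random. It could conceivably reject the bad sets and keep infinitely many good ones.

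We therefore ask: **how many times does the ambiguity set shrink, and how small does it become?** To our knowledge, this has not been studied. We make three contributions.

- (i) *Freezing.* In any model whose fixed-level credible sets shrink to the true parameter, the rule almost surely makes finitely many updates, and the final set does not contain that parameter in its interior.
- (ii) *Update counts and terminal radius.* For Gaussian models with isotropic information bounded above and below, the number of updates has order $n^{1/3}$, $\log n$ or $1$, according to the dimension. The bounded case extends to anisotropic information of effective rank uniformly above two. In the isotropic case we identify the limit law of the terminal radius explicitly for $d=1$ and $d=3$. These statements hold for every feedback policy.
- (iii) *Closed-loop stability.* We exhibit a system that meets the cost conditions of [1, Theorem VI.1] and has a consistent posterior. Its state converges to the origin with probability zero under the rule, and with probability one without the containment test.

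Our tools are classical. They include martingale formulas for square-root boundaries, in the manner of Breiman [7] and Shepp [8], and Skorokhod reflection and Bessel processes [10]. The effective-rank hypothesis is the trace condition for transience used by Peres, Popov and Sousi [9].

Section II collects these tools, and Section III defines the rule and the model. Sections IV, V and VI present the three contributions, and Section VII concludes. The theorems are proved in the appendices.

## II. Background

### A. A Square-Root Boundary

Let $\xi$ be standard normal, with density $\varphi$ and distribution function $\Phi$. Put $H_0=\Phi$ and $H_p(y)=\mathbb E(y+\xi)_+^p$ for integers $p\ge1$. Then $H_p'=pH_{p-1}$, and Gaussian integration by parts gives $H_p(y)=yH_{p-1}(y)+H_{p-1}'(y)$.

Fix $z>0$. The numbers $\psi_p=H_p'(z)/H_p(z)$ therefore satisfy
$$\psi_0=\frac{\varphi(z)}{\Phi(z)},\qquad \psi_p=\frac{p}{z+\psi_{p-1}}. \tag{1}$$
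Define $b(v)=z(1-\sqrt{1-v})$ on $[0,1]$. Note that $zv/2\le b(v)\le zv$ and $b'\ge z/2$.

**Lemma II.1 (Hitting Formula).** Let $W$ be a real Brownian motion and $\sigma_x=\inf\{v\le1:x+W_v\le b(v)\}$, where $x\ge0$. For integers $p\ge0$,
$$\mathbb E[(1-\sigma_x)^{p/2};\,\sigma_x<1]=H_p(z-x)/H_p(z).$$

*Proof.* The variable $(z-x-W_1)_+^p$, read as an indicator when $p=0$, has mean $H_p(z-x)$. It vanishes unless $\sigma_x<1$. On that event its conditional mean at time $\sigma_x$ is $(1-\sigma_x)^{p/2}H_p(z)$. ∎

### B. Brownian Motion and Bessel Processes

We use the following standard facts [10].

- (F1) If $B$ is a Brownian motion or a Bessel process started at zero, so is $sB(1/s)$. In dimension greater than two, transience then gives $|B(v)|/v\to\infty$ as $v\downarrow0$.
- (F2) Let $H$ be the time at which planar Brownian motion started at $x$ hits the disc of radius $r$ about zero. For $s\ge2$, $\Pr(H>s)\le C_r\log(2+|x|)/\log s$. If $2r\le|x|\le3r$, then also $\Pr(H>s)\ge c_r/\log s$.
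- (F3) Up to a bounded stopping time $\sigma$, the three-dimensional Bessel process started at $x>0$ has density $(x+W_\sigma)/x$ with respect to $x+W$ absorbed at zero.

## III. Problem Formulation

The true parameter $\theta^*\in\mathbb R^d$ is drawn from a prior $\pi_0$. The inputs $u_k$ come from an arbitrary causal feedback policy. We write $\Pr$ for the joint law, $\mathcal F_k=\sigma(x_{0:k},u_{0:k})$ for the history, and $\pi_k$ for the posterior. A statement that holds with probability one (w.p.1) thus holds almost surely for $\pi_0$-almost every fixed parameter.

Let $\mathcal C_k$ be a nonempty compact $\mathcal F_k$-measurable credible set. The rule of [1, Section VI-B] is
$$\mathcal A_0=\mathcal C_0,\qquad \mathcal A_k=\begin{cases}\mathcal C_k,&\mathcal C_k\subseteq\mathcal A_{k-1},\\ \mathcal A_{k-1},&\text{otherwise.}\end{cases} \tag{2}$$

**Definition III.1 (Updates and Freezing).** The *update times* are $0$ and all $k\ge1$ with $\mathcal C_k\subseteq\mathcal A_{k-1}$. Let $N$ be the number of positive update times. The rule *freezes* if $N<\infty$, and $T$ then denotes the last update time. We write $\mathcal A_\infty=\bigcap_k\mathcal A_k$, and $\varepsilon_k$ for half the diameter of $\mathcal A_k$, $k\le\infty$.

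Our quantitative results concern the system
$$x_{k+1}=f(x_k,u_k)+G(x_k,u_k)\theta+w_k, \tag{3}$$
where $f$ and $G$ are known and the $w_k$ are i.i.d. $\mathcal N(0,I)$. The prior is $\mathcal N(0,I/n)$ with $n\ge1$. A large $n$ models a long offline experiment. After rescaling $\theta$, it also models a fixed prior with fast sampling.

Put $G_k=G(x_k,u_k)$ and $J_k=G_k^{\mathsf T}G_k$. The posterior is $\mathcal N(m_k,V_k^{-1})$, where $V_k=nI+\sum_{i<k}J_i$. The highest-density credible set of level $l\in(0,1)$ is
$$\mathcal C_k=\{\theta:(\theta-m_k)^{\mathsf T}V_k(\theta-m_k)\le z^2\},\qquad \Pr(\chi_d^2\le z^2)=l.$$
For $d=1$ it is also the equal-tail interval.

**Assumption III.1.** There is $a\in(0,1]$ such that $aI\preceq J_k\preceq I$ for all $k$.

We call the information *isotropic* if every $J_k$ is a multiple of $I$. The multiple may depend on the state and input. Isotropy is automatic for $d=1$, and it holds for an unknown constant disturbance vector, where $G=I$.

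## IV. Freezing and Loss of the True Parameter

The first result needs no Gaussian structure.

**Theorem IV.1 (Freezing).** Suppose that, w.p.1,

- (i) $\pi_k(\mathcal C_k)\le l$ for all $k$, where $l<1$ is a constant;
- (ii) $\sup_{\theta\in\mathcal C_k}|\theta-\theta^*|\to0$.

Then, w.p.1, rule (2) freezes and $\theta^*\notin\operatorname{int}\mathcal A_\infty$. If also $\pi_k(\partial\mathcal C_k)=0$ for all $k$, then $\theta^*\notin\mathcal A_\infty$ w.p.1.

*Proof.* See Appendix A.

All these conditions hold for (3) under Assumption III.1, because $m_k$ is a martingale with $\mathbb E|m_k-\theta^*|^2\to0$.

The consistency theorem of [1] uses a countable parameter space as an approximation to a continuous one. There the posterior eventually has an atom heavier than $l$, so Theorem IV.1 does not apply. The loss nevertheless returns as the approximation improves.

**Corollary IV.2 (Fine Discretizations).** Let $x_{k+1}=\theta+w_k$ be scalar, with standard normal noise. Let $\mathcal C_k$ be the interval between the posterior $(1\mp l)/2$-quantiles. Along any sequence of priors converging weakly to $\mathcal N(0,1)$, we have $\Pr(\theta^*\in\mathcal A_\infty)\to0$.

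*Proof.* See Appendix A.

**Remark.** When the transition kernel is strictly positive, as in [1], no other choice of sets can shrink and retain $\theta^*$ w.p.1. Retaining it forces $\pi_k(\mathcal A_k)=1$. Since $\pi_k$ is equivalent to $\pi_0$, this forces $\pi_0(\mathcal A_k)=1$.

## V. Number of Updates and Terminal Radius

This section concerns system (3) under Assumption III.1. All bounds and limits are uniform over such systems and over feedback policies, both of which may depend on $n$.

### A. Number of Updates

Let $\omega_1(n)=n^{1/3}$ and $\omega_2(n)=\log n$.

**Theorem V.1 (Dimension Trichotomy).** Suppose the information is isotropic. There are $C,\beta,q>0$, depending only on $d$, $l$ and $a$, such that:

- (i) for every $d$, every $n\ge1$ and every $x\in(0,1)$, $\Pr(\varepsilon_\infty\le x\varepsilon_0)\le Cx^\beta$;
- (ii) for $d\in\{1,2\}$ and every $K\ge1$,
$$\liminf_{n\to\infty}\Pr\big(K^{-1}\omega_d(n)\le N\le K\omega_d(n)\big)\ge1-CK^{-\beta};$$
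- (iii) for $d\ge3$, every $n\ge1$ and every integer $j\ge0$, $\Pr(N\ge j)\le(1-q)^j$.

*Proof.* See Appendix B.

**Remark.** An update requires the estimate based on the fresh data alone to fall near the old center. In a suitable clock that estimate is a Brownian motion, so recurrence and transience separate the three cases. By (i), the many updates in low dimension do not help: the radius shrinks by a factor that is bounded in probability.

Isotropy can be relaxed in the transient case.

**Theorem V.2 (Anisotropic Information).** Suppose $\operatorname{tr}J_k\ge\kappa\,\lambda_{\max}(J_k)$ for all $k$, where $\kappa>2$. Then $\Pr(N\ge j)\le(1-q)^j$ for all $n\ge1$ and $j\ge0$, with $q>0$ depending only on $d$, $l$, $a$ and $\kappa$.

*Proof.* See Appendix C.

The planar case of Theorem V.1 shows that $\kappa=2$ does not suffice.

### B. Terminal Radius

**Theorem V.3 (Exact Limit Laws).** Suppose the information is isotropic. Let $n\to\infty$, and let $p\ge1$ be an integer.

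- (i) If $d=1$, then $\varepsilon_\infty/\varepsilon_0$ converges in law to $\sqrt{1-v^*}$, where $v^*$ minimizes $W_v-b(v)$ on $[0,1]$. Moreover,
$$\mathbb E(\varepsilon_\infty/\varepsilon_0)^p\to\psi_0/\psi_p.$$
- (ii) If $d\ge3$, let $B$ be a Brownian motion in $\mathbb R^d$ and $\sigma=\inf\{v\in(0,1):|B(v)|\le b(v)\}$. Put $\mu_r=\mathbb E[(1-\sigma)^{r/2};\sigma<1]$ for $r\ge0$. Then $\mu_0<1$, and
$$\Pr(N=j)\to(1-\mu_0)\mu_0^j,\qquad \mathbb E(\varepsilon_\infty/\varepsilon_0)^p\to\frac{1-\mu_0}{1-\mu_p}.$$
- (iii) If $d=3$, then $\mu_r=z(\psi_{r+1}-\psi_r)$ for all integers $r\ge0$.

*Proof.* See Appendix D.

**Remark.** The ratio lies in $[0,1]$, so these moments determine its limit law. At the level $l=0.9$ used in the experiments of [1], recursion (1) gives the following limits.

| $d$ | $z$ | Mean of $\varepsilon_\infty/\varepsilon_0$ | Number of updates |
|---|---|---|---|
| 1 | 1.645 | 0.190 | of order $n^{1/3}$ |
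| 3 | 2.500 | 0.191 | geometric, with mean 18.6 |

## VI. Freezing and Closed-Loop Stability

We now show that freezing can destroy stability. Consider the scalar system
$$x_{k+1}=\theta\sqrt{|x_k|}+u_k+\tfrac12x_kw_k,\qquad x_0\ne0, \tag{4}$$
with standard normal noise and prior, and equal-tail intervals of level $l$. Use horizon one, stage cost $x^2$, terminal cost $2x^2$ and no constraints.

If $\mathcal A_k$ has center $c_k$, the risk-averse MPC input is $u_k=-c_k\sqrt{|x_k|}$. The optimal value is $\frac32x^2+2\varepsilon_k^2|x|$, which is at most $\frac32x^2+2\varepsilon_0^2|x|$. Under the true parameter, the input $-\theta^*\sqrt{|x|}$ lowers the expected terminal cost by $\frac32x^2$. Thus the stage-cost, value-bound and terminal-descent conditions (i)–(iii) of [1, Theorem VI.1] hold.

**Theorem VI.1 (Cost of the Containment Test).** For (4) and any $l\in(0,1)$, the posterior is consistent w.p.1 under both controllers below.

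- (i) With $\mathcal A_k=\mathcal C_k$, we have $\mathbb E\sum_kx_k^2<\infty$, so $x_k\to0$ w.p.1.
- (ii) With rule (2), $\limsup_k|x_k|\ge\varepsilon_\infty^2/16>0$ w.p.1, so $\sum_kx_k^2=\infty$ w.p.1.

*Proof.* See Appendix E.

**Remark.** This does not contradict [1] under all of its standing assumptions, since our parameter space is continuous and we do not assume permanent coverage. It shows that consistency and the three cost conditions are insufficient. By Theorem IV.1, permanent coverage has probability zero in this example.

## VII. Conclusion and Future Work

Fixed-level credible sets that converge to the true parameter cease to do so once they are filtered by containment. For Gaussian learning with isotropic information bounded above and below, we found the order of the number of updates in every dimension, and explicit terminal laws in dimensions one and three. Open problems include the terminal law for $d=2$, the limit laws of $N/\omega_d(n)$, and the number of updates for non-Gaussian posteriors.

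## Appendix A: Proofs of Theorem IV.1 (Freezing) and Corollary IV.2

*Proof of Theorem IV.1.* By (ii), $\theta^*$ is $\mathcal F_\infty$-measurable up to null sets. So is the event $E=\{\theta^*\in\mathcal A_\infty\}$. Lévy's zero–one law gives $\Pr(E\mid\mathcal F_k)\to\mathbf 1_E$. At every update time,
$$\Pr(E\mid\mathcal F_k)\le\pi_k(\mathcal A_k)=\pi_k(\mathcal C_k)\le l.$$
Hence there are finitely many updates on $E$, w.p.1.

Outside $E$, some closed set $\mathcal A_k$ is at positive distance from $\theta^*$. By (ii), only finitely many $\mathcal C_j$ meet it, so the rule freezes there too.

Thus $\mathcal A_\infty=\mathcal C_T$. If $\theta^*$ were interior to this set, (ii) would force an update after $T$. Finally, the extra hypothesis gives $\Pr(\theta^*\in\partial\mathcal C_k)=0$ for each of the countably many $k$. ∎

*Proof of Corollary IV.2.* Couple the true parameters so that they converge almost surely, and use the same noises. For fixed $k$, the likelihoods are bounded and continuous in $\theta$ and converge uniformly. So the posteriors converge weakly to the Gaussian posterior, and their quantiles converge.

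In the Gaussian model, ties among $\theta^*$ and the endpoints of $\mathcal C_0,\dots,\mathcal C_k$ have probability zero. Hence $\Pr(\theta^*\in\mathcal A_k)$ converges to its Gaussian value. That value tends to zero as $k\to\infty$, by Theorem IV.1. Since $\mathcal A_\infty\subseteq\mathcal A_k$, the claim follows. ∎

## Appendix B: Proof of Theorem V.1 (Dimension Trichotomy)

Here $c,C>0$ denote constants depending only on $d$, $l$ and $a$. Write $V_k=t_kI$, so that $\varepsilon_\infty/\varepsilon_0=\sqrt{n/t_T}$.

Let $\tau$ be a stopping time that is an update time whenever it is finite. We condition on $\mathcal F_\tau$ and put
$$t=t_\tau,\qquad v_i=1-t/t_{\tau+i}.$$
Each $v_{i+1}$ is known at time $\tau+i$, and $v_i\uparrow1$. Assumption III.1 gives
$$\frac{ai}{t+i}\le v_i\le\frac it,\qquad v_{i+1}-v_i\le\frac1t,\qquad v_{i+1}-v_i\ge\frac a{4t}\ \text{ if } i+1\le t. \tag{5}$$

**Lemma B.1 (Brownian Representation).** On an enlarged probability space there is a Brownian motion $B$ on $[0,1]$ with
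$$B(v_i)=\sqrt t\,(m_{\tau+i}-m_\tau),\qquad B(1)=\sqrt t\,(\theta^*-m_\tau).$$
Given the history up to $\tau+i$, its continuation after $v_i$ is Brownian. The next update time is $\tau+\zeta$, where
$$\zeta=\inf\{i\ge1:|B(v_i)|\le b(v_i)\}.$$
That update multiplies the radius by $\sqrt{1-v_\zeta}$.

*Proof.* Given $\mathcal F_k$, the increment $m_{k+1}-m_k$ is $\mathcal N(0,(t_k^{-1}-t_{k+1}^{-1})I)$. Interpolate the rescaled increments by independent Brownian bridges. Each piece is then conditionally a Brownian motion of known duration, so their concatenation is Brownian.

In the rescaled coordinates, $\mathcal C_{\tau+i}$ is the ball with center $B(v_i)$ and radius $z\sqrt{1-v_i}$. It lies in the ball of radius $z$ about zero exactly when $|B(v_i)|\le b(v_i)$. ∎

**Lemma B.2 (Probability That an Update Is the Last).** Let $q_\tau=\Pr(\zeta=\infty\mid\mathcal F_\tau)$. For $d\le2$ and $t\ge C$,
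$$c/\omega_d(t)\le q_\tau\le C/\omega_d(t).$$
For $d\ge3$ and all $t$, $q_\tau\ge c$.

*Proof.* **Upper bound for $d=1$.** For $x\in\mathbb R$ and $s,\eta\in(0,1]$,
$$\mathbb E|x+s\xi|-|x|\le4\eta^{-1}\Pr(|x+s\xi|\le\eta). \tag{6}$$
Indeed, the left side equals $2\mathbb E(s\xi-|x|)_+$. Given $s\xi>|x|$, the overshoot is stochastically smaller than $|\xi|$, because the normal hazard rate increases. So the left side is at most $2\Pr(s\xi>|x|)$. The probability on the right is at least $\Pr(|\xi|\le\eta)\Pr(s\xi>|x|)$, and $\Pr(|\xi|\le\eta)\ge\eta/2$.

Let $M_i=\sqrt t\,B(v_i)$. This martingale has conditionally Gaussian increments of variance at most one. Put $I=\lceil t^{1/3}\rceil$. By (5), for $i\ge I$ we have $\sqrt t\,b(v_i)\ge\eta:=ct^{-1/6}$, and we may take $\eta\le1$. Thus, for $i\ge I$, the events $\zeta>i$ and $|M_{i+1}|\le\eta$ imply $\zeta=i+1$. Summing (6) gives, for $j\ge I$,
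$$\mathbb E|M_{\zeta\wedge j}|\le\sqrt I+4\eta^{-1}\sum_{i\ge I}\Pr(\zeta=i+1)\le Ct^{1/6}.$$
On $\{\zeta=\infty\}$ we have $\lim_j|M_j|\ge z\sqrt t$. Fatou's lemma gives $q_\tau\le Ct^{-1/3}$.

**Lower bound for $d=1$.** Now put $I=\lfloor\delta t^{1/3}\rfloor$, with $\delta$ small and $t$ large. The first $I+1$ increments of $M$ have conditional variances in $[a/4,1]$. For $i\le I$ we have $\sqrt t\,b(v_i)\le\eta:=zI/\sqrt t\le1/2$.

A Gaussian variable $Y$ with variance in $[a/4,1]$ satisfies $\Pr(|Y|\le\eta)\le C\eta\Pr(|Y|\le1)$. If its mean is in $[-1,1]$, this holds because its density there lies between positive constants. Otherwise it follows from monotonicity of the density on $[-1,1]$.

Also, the conditional mean of $|M_{i+1}|-|M_i|$ is at least $c\,\mathbf 1\{|M_i|\le1\}$ for $i\le I$. Therefore
$$\Pr(\zeta\le I)\le C\eta\sum_{i=1}^I\Pr(|M_i|\le1)\le C\eta\,\mathbb E|M_{I+1}|\le C\delta^{3/2}.$$

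We have $\mathbb EM_I^2\ge aI/4$ and $\mathbb EM_I^4\le3I^2$. The Paley–Zygmund inequality gives $\Pr(|M_I|\ge c\sqrt I)\ge c$, with constants independent of $\delta$. Fix $\delta$ small enough. Then, with probability at least $c$,
$$\zeta>I\qquad\text{and}\qquad y:=|B(v_I)|-b(v_I)\ge ct^{-1/3}.$$
By Lemma II.1 and scaling, $|B|$ then stays above $b$ on $[v_I,1)$ with conditional probability
$$1-\Phi\big(z-y/\sqrt{1-v_I}\big)/\Phi(z)\ge ct^{-1/3}.$$

**Lower bounds for $d\ge2$.** Let $\tilde B(s)=sB(1/s)$ for $s\ge1$. The condition $|B(v)|\le b(v)$ implies $|\tilde B(1/v)|\le z$, and it is implied by $|\tilde B(1/v)|\le z/2$. Since $v_1\ge a/(t+1)$,
$$q_\tau\ge\Pr\big(|\tilde B(s)|>z\text{ for }1\le s\le(t+1)/a\big).$$
This is at least $c/\log t$ for $d=2$ by (F2), and at least $c$ for $d\ge3$ by transience.

**Upper bound for $d=2$.** Let $S=\sqrt t/2$. Under $v=1/s$, a unit interval in $[1,S]$ becomes an interval longer than $1/t$, which contains some $v_i$. So $\zeta<\infty$ if $|\tilde B|\le z/2$ throughout such a unit interval.

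Starting at $s=1$, repeat the following trial. Wait until $|\tilde B|\le z/4$, then observe for one unit of time. The trial succeeds if $|\tilde B|\le z/2$ throughout that unit. Each trial succeeds with conditional probability at least some $p_0\in(0,1)$.

Given the start of a trial, $\log(2+|\tilde B|)$ has bounded mean at its end. By (F2), the next wait exceeds $\sqrt S$ with conditional probability at most $C/\log t$. The same bound holds for the first wait. Hence the probability that some wait before the first success exceeds $\sqrt S$ is at most
$$\sum_{j\ge1}(1-p_0)^{j-2}\,C/\log t\le C/\log t.$$
Otherwise a success is completed by time $S$, unless the first $\lfloor\sqrt S/3\rfloor$ trials all fail. That has probability $o(1/\log t)$. ∎

*Proof of Theorem V.1.* **Part (i).** Let $\tau_0=0$, and let $\tau_{j+1}$ be the first update time $k$ with $t_k\ge2t_{\tau_j}$. Apply Lemma B.1 at a finite $\tau_j$. Put $R=t_{\tau_{j+1}}/t_{\tau_j}$, with $R=\infty$ if there is no such update. With a fixed probability $p_1>0$, we have $|B|>z$ throughout $[1/2,1]$, and then $R=\infty$.

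Let $A$ be the rescaled ambiguity set at the last index with $v_i<1/2$. This index is a stopping time, because the grid is predictable. Given the history at that index, $A$ is a ball of radius at most $z$, and $B(1)$ has a bounded density. Hence
$$\Pr(\operatorname{dist}(B(1),\partial A)\le h)\le Ch\qquad(h\le1).$$

Let $x\ge2$. The first index with $v_i\ge1-1/x$ has $t_{\tau_j+i}\le2xt_{\tau_j}$. If $2x<R<\infty$, the credible ball at this index is not contained in $A$, while a later one is. Both balls lie within distance
$$D=\sup_{v\ge1-1/x}|B(1)-B(v)|+zx^{-1/2}$$
of $B(1)$. Thus $\operatorname{dist}(B(1),\partial A)\le D$. Since $\mathbb ED\le Cx^{-1/2}$, taking $h=x^{-1/4}$ gives $\Pr(2x<R<\infty)\le Cx^{-1/4}$.

For small enough $\alpha>0$, it follows that
$$\mathbb E[R^\alpha;R<\infty]\le1-p_1+C\alpha\int_1^\infty y^{\alpha-5/4}\,dy\le1-p_1/2.$$
At the last finite $\tau_j$ we have $t_T<2t_{\tau_j}$. Therefore
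$$\mathbb E(t_T/n)^\alpha\le2^\alpha\sum_{j\ge0}(1-p_1/2)^j\le C. \tag{7}$$
Markov's inequality proves (i) for any $\beta\le2\alpha$.

**Parts (ii) and (iii).** Let $d\le2$ and let $n$ be large. By Lemma B.2, each update is the last with conditional probability at most $C/\omega_d(n)$. Hence
$$\Pr(N<\omega_d(n)/K)\le C/K+C/\omega_d(n).$$
For $x\ge1$, each update with $t_k\le xn$ is the last with conditional probability at least $c/\omega_d(xn)\ge c/(x\,\omega_d(n))$. Together with (7), this gives
$$\Pr(N>K\omega_d(n))\le Cx^{-\alpha}+e^{-cK/x}.$$
Taking $x=\sqrt K$ proves (ii) with $\beta=\alpha/2$. Part (iii) follows by applying Lemma B.2 at successive updates. ∎

## Appendix C: Proof of Theorem V.2 (Anisotropic Information)

Condition on an update at time $\tau$, and put $t=n+\tau$. It suffices to bound from below the probability of no further update. Let $P_\theta$ be the law of the continuation under parameter $\theta$.

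**A necessary condition for an update.** We have $atI\preceq V_\tau\preceq tI$ and $V_{\tau+i}\preceq(1+i/(at))V_\tau$. If $\mathcal C_{\tau+i}\subseteq\mathcal C_\tau$, comparing support functions in the direction of $m_{\tau+i}-m_\tau$ gives
$$|m_{\tau+i}-m_\tau|\le\frac z{\sqrt{at}}\Big(1-\big(1+\tfrac i{at}\big)^{-1/2}\Big)\le\frac z{\sqrt{at}}\cdot\frac i{at+i}.$$
Since $V_{\tau+i}\preceq(t+i)I$, the vector $S_i=V_{\tau+i}(m_{\tau+i}-m_\tau)$ then satisfies
$$|S_i|\le C_0\,i/\sqrt t,\qquad C_0=za^{-3/2}. \tag{8}$$
Under $P_\theta$,
$$S_i=M_i+(V_{\tau+i}-V_\tau)(\theta-m_\tau),\qquad M_i=\sum_{j=\tau}^{\tau+i-1}G_j^{\mathsf T}w_j.$$

**Early times.** For $\delta\le1$, let $E_\delta$ be the event that (8) holds for some $1\le i\le\delta t$. Under $P_{m_\tau}$ we have $S=M$. Interpolate $M$ to a continuous martingale whose covariance rate $J$ is constant on unit intervals. Let $e=M/|M|$, chosen as a fixed unit vector when $M=0$.

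The clock $s(i)=\int_0^ie^{\mathsf T}Je$ lies in $[ai,i]$. In this clock, $X=|M|^2$ solves
$$dX=\kappa_s\,ds+2\sqrt X\,dW,\qquad \kappa_s=\operatorname{tr}J/(e^{\mathsf T}Je)\ge\kappa.$$
By the comparison theorem for one-dimensional stochastic equations [10, Chapter IX], $\sqrt X$ dominates a Bessel process $R$ of dimension $\kappa$ started at zero. Scaling gives
$$P_{m_\tau}(E_\delta)\le h(\delta):=\Pr\big(R_s\le C_0s/a\text{ for some }s\in(0,\delta]\big).$$
By (F1), $h(\delta)\to0$ as $\delta\to0$.

**Late times.** We have $\mathbb E|M_i|^2\le di$. Doob's inequality on dyadic blocks gives $K=K(d)$ such that, under every $P_\theta$, with probability at least $3/4$,
$$|M_i|<Ki/\sqrt{\delta t}\qquad\text{for all }i>\delta t.$$
Put $A=(C_0+K/\sqrt\delta)/a$, and take $\theta$ in the shell $A\le\sqrt t\,|\theta-m_\tau|\le2A$. The drift of $S_i$ has norm at least $aAi/\sqrt t$. On the event above, (8) therefore fails for all $i>\delta t$.

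**Combining the two.** Over the first $\lfloor\delta t\rfloor$ steps, the likelihood ratio $dP_\theta/dP_{m_\tau}$ has second moment at most $e^{4A^2\delta}$. The Cauchy–Schwarz inequality gives
$$P_\theta(E_\delta)\le h(\delta)^{1/2}\exp\big(2(C_0+K)^2/a^2\big).$$
Fix $\delta$ so that this is at most $1/4$. For every $\theta$ in the shell, there is then no further update with probability at least $1/2$. The shell has posterior mass bounded below, because $I\preceq tV_\tau^{-1}\preceq I/a$. ∎

## Appendix D: Proof of Theorem V.3 (Exact Limit Laws)

**Convergence for $d=1$.** Apply Lemma B.1 at $\tau=0$. Let $s(k)$ be the last update time up to $k$, and define
$$e_k=|B(v_k)-B(v_{s(k)})|-b(v_k)+b(v_{s(k)}).$$
Then $e_k\ge0$, with equality exactly at update times.

Let $\varsigma_k$ be the sign of $B(v_k)-B(v_{s(k)})$, with sign $+1$ at zero. Define $W$ by $dW=\varsigma_k\,dB$ on $(v_k,v_{k+1}]$. It is a Brownian motion. Put
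$$Y=W-b,\qquad L_k=e_k-Y(v_k),\qquad \eta_n=\sup_{|v-v'|\le1/n}|W_v-W_{v'}|.$$

Write $D=B(v_{k+1})-B(v_{s(k)})$ and $g=b(v_{k+1})-b(v_{s(k)})$. Then
$$L_{k+1}-L_k=(|D|-g)_+-(\varsigma_kD-g)\ge0.$$
If $L$ increases without an update, then $\varsigma_kD<0$, so $g<|D|\le\eta_n$. In that case $e_{k+1}\le\eta_n$ and $v_{k+1}-v_{s(k)}\le2\eta_n/z$.

By Theorem IV.1, $\varsigma_k$ is eventually constant, so $L$ increases only finitely often. Let $K$ be the later of $T$ and the last index at which $L$ increases. Then $e_K\le\eta_n$, $L_K=\max_kL_k$ and $0\le v_K-v_T\le2\eta_n/z$. For every $k$,
$$Y(v_k)=e_k-L_k\ge-L_K\ge Y(v_K)-\eta_n.$$
So $v_K$ minimizes $Y$ up to $\eta_n$ on a grid of mesh at most $1/n$.

A continuous Gaussian process on a compact interval whose increments have nonzero variance has an almost surely unique minimizer [11, Lemma 2.6]. Thus $|v_T-v^*|$ is bounded by a functional of $W$ and $n$ that tends to zero almost surely. This proves the convergence in law of $\varepsilon_\infty/\varepsilon_0=\sqrt{1-v_T}$, uniformly over policies. The moments converge by boundedness.

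**Moments for $d=1$.** Put $u=1-v$ and $\Lambda_v=-\min_{[0,v]}Y$. By Lemma II.1 with $p=0$ and scaling, for $v<1$,
$$Z_v:=\Pr(v^*>v\mid W_{[0,v]})=\Phi\Big(\frac{z-W_v-\Lambda_v}{\sqrt u}\Big)\Big/\Phi(z).$$
The argument of $\Phi$ in the numerator equals $z$ whenever $\Lambda$ increases. By Itô's formula, $dZ+\psi_0u^{-1/2}d\Lambda$ is the differential of a local martingale.

The process $u^{p/2}Z$ runs from $1$ to $0$. Its local martingale part is bounded by $2+\psi_0\Lambda_1$, which is integrable. Taking expectations gives
$$\mathbb E(1-v^*)^{p/2}=1+\mathbb E\int_0^1Z\,d(u^{p/2})=\psi_0\,\mathbb E\int_0^1u^{(p-1)/2}\,d\Lambda.$$
The process $\Lambda$ first reaches $x$ at time $\sigma_x$. By Lemma II.1, the last expectation equals
$$\int_0^\infty\frac{H_{p-1}(z-x)}{H_{p-1}(z)}\,dx=\frac{H_p(z)}{pH_{p-1}(z)}=\frac1{\psi_p}.$$
This proves (i).

**Convergence for $d\ge3$.** Apply Lemma B.1 at any update time. By (F1), $\sigma>0$. If $|B|>b$ throughout $(0,1)$, there is no further update.

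If $\sigma<1$, then $|B(\sigma)|=b(\sigma)>0$. Just after $\sigma$, the process $|B|-b$ is a Brownian motion plus a bounded drift. So for each $\eta>0$ it is negative on some interval inside $[\sigma,\sigma+\eta]$. Once $1/n$ is less than the length of that interval, $v_\zeta\in[\sigma,\sigma+\eta]$, whatever the grid.

Consequently, for $r\ge0$,
$$\mathbb E[(1-v_\zeta)^{r/2};\zeta<\infty\mid\mathcal F_\tau]\to\mu_r,$$
uniformly over histories and policies. Lemma B.2 gives $\mu_0<1$. Conditioning at successive updates yields
$$\mathbb E[(\varepsilon_\infty/\varepsilon_0)^r;N=j]\to\mu_r^j(1-\mu_0).$$
Theorem V.1(iii) allows summation over $j$, which proves (ii).

**The case $d=3$.** Let $R^x$ be the three-dimensional Bessel process started at $x>0$, and let $\sigma^x$ be its hitting time of $b$. A real Brownian motion started at $x$ meets $b$ before it meets zero. By (F3) and Lemma II.1,
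$$\begin{aligned}\mathbb E[(1-\sigma^x)^{r/2};\sigma^x<1]&=\frac1x\,\mathbb E[b(\sigma_x)(1-\sigma_x)^{r/2};\sigma_x<1]\\&=\frac zx\left(\frac{H_r(z-x)}{H_r(z)}-\frac{H_{r+1}(z-x)}{H_{r+1}(z)}\right).\end{aligned}$$
As $x\downarrow0$, the right side tends to $z(\psi_{r+1}-\psi_r)$.

Drive all the Bessel processes by the same Brownian motion. Their drift is decreasing in the state, so $R^0\le R^x\le R^0+x$. As shown above, $R^0$ passes strictly below $b$ immediately after hitting it. Hence $\sigma^x\to\sigma$ on $\{\sigma<1\}$, and no $R^x$ hits $b$ before time one otherwise. By bounded convergence, the left side tends to $\mu_r$. ∎

## Appendix E: Proof of Theorem VI.1 (Cost of the Containment Test)

**Consistency.** Under either controller, $x_k\ne0$ w.p.1. The posterior is Gaussian with precision $V_k=1+4\sum_{i<k}|x_i|^{-1}$. With $\Delta_k=\theta^*-c_k$, the closed loop is
$$x_{k+1}=\Delta_k\sqrt{|x_k|}+\tfrac12x_kw_k.$$
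Since $\Delta^2|x|\le\Delta^4+x^2/4$,
$$\mathbb Ex_{k+1}^2\le\mathbb E\Delta_k^4+\tfrac12\mathbb Ex_k^2. \tag{9}$$

Under (2), $|\Delta_k|\le|\theta^*|+z$. Without the test, $\mathbb E\Delta_k^4=3\,\mathbb EV_k^{-2}\le3$. In both cases (9) gives $\sup_k\mathbb Ex_k^2<\infty$.

The Cauchy–Schwarz inequality gives $V_k\ge4k^2/\sum_{i<k}|x_i|$. Therefore
$$\mathbb E(m_k-\theta^*)^4=3\,\mathbb EV_k^{-2}=O(k^{-2}).$$
So $V_k\to\infty$ and $m_k\to\theta^*$ w.p.1.

**Part (i).** Here $c_k=m_k$, so $\sum_k\mathbb E\Delta_k^4<\infty$. Summing (9) proves the claim.

**Part (ii).** Fix $\Delta\ne0$ and consider the chain $y^+=\Delta\sqrt{|y|}+yw/2$. If $0<|y|\le\Delta^2/16$ and $|w|\le|\Delta|/\sqrt{|y|}$, then
$$|y^+|\ge|\Delta|\sqrt{|y|}/2\ge2|y|.$$
The condition on $w$ fails with probability at most $|y|/\Delta^2$. Along a run of doublings below $\Delta^2/16$, these bounds sum to at most $1/8$. From every nonzero state, $|y|$ therefore exceeds $\Delta^2/16$ at some time with probability at least $7/8$. By Lévy's zero–one law, it does so infinitely often w.p.1.

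For each $k$, condition on $\theta^*$ and $\mathcal F_k$. Apply this conclusion to the chain started at $x_k$, with $\Delta=\Delta_k$ and the actual future noises. On $\{T=k\}$, this chain is the closed-loop trajectory. Theorem IV.1 gives $T<\infty$ and $|\Delta_T|>\varepsilon_\infty>0$ w.p.1, which completes the proof. ∎
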